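\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\ones}{\mathbf 1}
\newcommand{\one}[1]{\mathbb I\{#1\}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\hel}{\operatorname{hel}}
\newcommand{\logit}{\operatorname{logit}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{On the Optimal Constants in First-Order Bounds for Adversarial Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give three results on $k$-armed adversarial bandits in which the best arm has loss at most $L$. First, a closed-form algorithm has pseudo-regret at most $2\sqrt{kL}+k$. With another tuning, its regret is at most $\sqrt{2kL\log(1/\delta)}+2\sqrt{kL}+k(2+\log(1/\delta))$ with probability $1-\delta$. Second, a centred version has pseudo-regret $2\sqrt{kL(1-L/n)}+O(k)$ for any horizon $n\ge2L$. Each bound has an anytime version that does not know $L$ and whose leading term is larger by $\sqrt2$. Finally, we prove that the tuned leading constants are optimal as $k\to\infty$: for the pseudo-regret against adaptive adversaries, and for the regret at high confidence against oblivious ones.
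\end{abstract}

\section{INTRODUCTION}

In an adversarial bandit a learner faces $k\ge2$ arms for $n$ rounds. In round $t$ an adversary fixes $\ell_t\in[0,1]^k$, the learner draws an arm $A_t$ from a distribution $P_t$, and only $\ell_{tA_t}$ is revealed. The adversary is \emph{oblivious} if the losses are a deterministic sequence, and \emph{adaptive} if $\ell_t$ may be a randomised function of the earlier rounds. Let $M_t=\sum_{s\le t}\ell_{sA_s}$ and $L_{ti}=\sum_{s\le t}\ell_{si}$. The regret and the pseudo-regret are
\[
\hat R_n=M_n-\min_iL_{ni}\,,\qquad R_n=\E[M_n]-L^*\,,\qquad\text{where }L^*=\min_i\E[L_{ni}]\,.
\]
For oblivious adversaries $R_n=\E[\hat R_n]$. A bound is first-order if it scales with $L^*$ rather than $n$. \citet{PL19} gave an anytime algorithm whose bound has leading term $6.5\sqrt{kL^*}\log n$ and for which $\limsup_nR_n/\sqrt{kn}\le9.2$. \citet{Zh26} recently obtained the optimal order, $R_n=O(\sqrt{kL^*}+k)$.

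Our subject is the leading constant. The first contribution is an algorithm based on a barrier potential, which we analyse in expectation and with high probability. The second is a centred version of it. Without knowing $L^*$ or $n$, the centred algorithm satisfies
\begin{equation}\label{eq:intro}
R_n\le\sqrt{8kL^*(1-L^*/n)}+24k\qquad\text{for all }n\,.
\end{equation}
The third is a pair of lower bounds that match the tuned algorithms. Over adversaries with $L^*\le L\le n/2$, and as $k\to\infty$, we find that:
\begin{itemize}
\item The minimax value of $R_n$ against adaptive adversaries is $(2+o(1))\sqrt{kL(1-L/n)}$, provided that $L/k\to\infty$.
\item The minimax $(1-\delta)$-quantile of $\hat R_n$ against oblivious adversaries is $(1+o(1))\sqrt{2kL\log(1/\delta)}$, provided that $\delta\to0$ and $k\log(1/\delta)\ll L\ll n$.
\end{itemize}
Two gaps remain. For $R_n$ against oblivious adversaries we only locate the constant in $[1,2]$, and we do not determine the best constant when $L^*$ is unknown.

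\paragraph{Related work}
The rate $\sqrt{kn}$ was attained by the INF policy of \citet{AB09}. First-order bounds with logarithmic factors go back to \citet{AAGO06}, and were developed by \citet{Neu15a}, \citet{WL18} and \citet{PL19}. \citet{BS20} proved $O(\sqrt{kL}+k\log^2L)$ non-constructively for known $L$. The closest work is \citet{Zh26}, whose definitions of $R_n$ and $L^*$ we use. Constants are not optimised there, and the proof as written gives the leading term $14\sqrt{kL^*}$. That algorithm also has logarithmic regret for stochastic losses, which we do not claim for ours. The high-probability first-order bounds of \citet{LST18} and \citet{LLWZ20} carry extra logarithms in $k$ or $n$.

In the worst case \eqref{eq:intro} reads $\sqrt{2kn}+24k$. This improves the anytime leading term $2\sqrt{kn}$ of \citet{ZS21}, and matches what \citet{ZL19} obtained for a known horizon. Both papers centre the losses to reduce variance, as we do. The bound \eqref{eq:intro} is also small when the best gain $n-L^*$ is small. Such bounds were given by \citet{AB10} with knowledge of the gain, and by \citet{ITH22} and \citet{NIKM25} with a factor $\sqrt{\log n}$. Lower bounds of order $\sqrt{kL}$ and $\sqrt{kn\log(1/\delta)}$ are due to \citet{GL16}.

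Several of our tools are borrowed. The potential, and the idea of shifting a barrier before choosing an update that restores the potential, come from spectral sparsification \citep{BSS12}. \citet{ALO15} related that method to the regulariser behind INF. Discarding arms of small weight is due to \citet{AAGO06}, and our first sampling rule has a similar shape to that of \citet{Zh26}. Concentration comes from implicit exploration \citep{KNVM14,Neu15b}. The posterior potential in our adaptive lower bound was used for upper bounds by \citet{LS19}.

\section{NOTATION}

The standard basis vectors are $e_1,\dots,e_k$, their sum is $\ones$, and $x_+=\max\{x,0\}$. For $y\in(0,\infty)^k$ let
\[
\Psi(y)=\sum_{i=1}^k\frac1{y_i}\,,\qquad H(y)=\frac1{\Psi(y)}\,.
\]
The function $\Psi$ is convex. The function $H$ is increasing and positively homogeneous, and $H(y)\le\min_iy_i$. By Cauchy--Schwarz its derivative along $\ones$ is $\sum_iy_i^{-2}/\Psi(y)^2\ge1/k$, so
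\begin{equation}\label{eq:shift}
H(y+c\ones)\ge H(y)+c/k\qquad\text{for }c\ge0\,.
\end{equation}
A sequence is predictable if the learner knows its $t$th term before round $t$. We write $\E_t$ for expectation given $\ell_t$ and the first $t-1$ rounds. For $x,z\in(0,1)$, $\kl(x,z)$ is the relative entropy between Bernoulli distributions, $\hel(x,z)=1-\sqrt{xz}-\sqrt{(1-x)(1-z)}$ and $\logit(x)=\log(x/(1-x))$. Upper bounds hold for adaptive adversaries unless stated otherwise.

\section{THE BARRIER METHOD}\label{sec:barrier}

The learner keeps a barrier below the estimated cumulative losses of all arms, and stores the vector $y_t$ of distances to it. INF has this form, with the barrier placed so that $\sum_iy_{ti}^{-2}$ is constant. We control $\sum_iy_{ti}^{-1}$ instead, and raise the barrier in proportion to the loss of the learner.

The parameters are $\Lambda\ge0$ and a predictable nonincreasing sequence of learning rates $\eta_t>0$. Put
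\[
a=\sqrt k+\sqrt{k\Lambda/2}\,,\qquad\gamma_t=\eta_t\sqrt{\frac{\Lambda}{2k}}\,,\qquad d_t=\frac1{1+a\eta_t}\,,\qquad y_1=\frac{\sqrt k}{\eta_1}\ones\,.
\]
In round $t$ the algorithm computes $u_t=y_t-d_t\ones$ and $\kappa_t=\Psi(u_t)-\Psi(y_t)$, and then
\[
p_{ti}=\frac{1/u_{ti}-\kappa_t}{\kappa_ty_{ti}}\,,\qquad P_{ti}=\frac{(p_{ti}-\gamma_t)_+}{\sum_j(p_{tj}-\gamma_t)_+}\,.
\]
It samples $A_t$ from $P_t$, forms $\hat\ell_t=e_{A_t}\ell_{tA_t}/p_{tA_t}$ and sets
\[
Y_t=y_t+\hat\ell_t-d_t\ell_{tA_t}\ones\,,\qquad y_{t+1}=Y_t+\sqrt k\left(\frac1{\eta_{t+1}}-\frac1{\eta_t}\right)\ones\,.
\]
A round takes $O(k)$ arithmetic operations.

\begin{theorem}\label{thm:barrier}
The algorithm is well defined and
\[
R_n\le\E\left[\frac a{\eta_n}+\sum_{t=1}^n(1-d_t)\ell_{tA_t}\right].
\]
Suppose that $\Lambda=\log(1/\delta)$ with $\delta\in(0,1)$, and fix an arm $i$ and a constant $\eta>0$. With probability at least $1-\delta$,
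\[
M_t-L_{ti}\le\frac a\eta+\sum_{s=1}^t(1-d_s)\ell_{sA_s}\qquad\text{for all $t$ with }\eta_t\ge\eta\,.
\]
\end{theorem}

\begin{proof}
We show by induction that $y_t$ is positive and $\Psi(y_t)\le\sqrt k\eta_t$. This is true for $t=1$. Assume it in round $t$ and drop the index. Since $y_i\ge1/(\sqrt k\eta_t)>d$, the vector $u$ is positive and $\kappa=d\sum_i1/(u_iy_i)>0$. Hence
\[
\sum_ip_i=\frac1d-\Psi(y)\ge1+(a-\sqrt k)\eta_t=1+k\gamma_t\,.
\]
The denominator of $P_i$ is therefore at least one, and
\begin{equation}\label{eq:ix}
P_i\le p_i-\gamma_t\qquad\text{whenever }P_i>0\,.
\end{equation}
Let $j=A_t$ and $z=u+e_j/p_j$. As $p_j>0$ and $y_j\ge u_j$,
\[
z_j\ge u_j+\frac{\kappa u_j}{1/u_j-\kappa}=\frac1{1/u_j-\kappa}\,.
\]
Thus $\Psi(z)\le\Psi(u)-\kappa=\Psi(y)$. Now $Y_t=(1-\ell_{tj})y+\ell_{tj}z$ is positive, and $\Psi(Y_t)\le\Psi(y)$ by convexity. By \eqref{eq:shift}, $H(y_{t+1})\ge1/(\sqrt k\eta_{t+1})$, which completes the induction.

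Unrolling the recursion, positivity of $Y_{ti}$ says that
\begin{equation}\label{eq:path}
\sum_{s=1}^td_s\ell_{sA_s}\le\sum_{s=1}^t\hat\ell_{si}+\frac{\sqrt k}{\eta_t}\,.
\end{equation}
The first claim follows because $\E_s[\hat\ell_{si}]\le\ell_{si}$ by \eqref{eq:ix}.

For the second we use the argument of \citet{Neu15b}. Let $\gamma=\eta\sqrt{\Lambda/(2k)}$ and suppose that $\eta_s\ge\eta$ and $P_{si}>0$. By \eqref{eq:ix}, convexity, and the inequality $e^x-1\le x/(1-x/2)$ on $[0,2)$,
\[
\E_s\big[e^{2\gamma\hat\ell_{si}}\big]\le1+(p_{si}-\gamma)\ell_{si}\big(e^{2\gamma/p_{si}}-1\big)\le1+2\gamma\ell_{si}\le e^{2\gamma\ell_{si}}\,.
\]
The resulting inequality is trivial when $P_{si}=0$. So $\exp(2\gamma\sum_{s\le t}\one{\eta_s\ge\eta}(\hat\ell_{si}-\ell_{si}))$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ the sum never exceeds $\Lambda/(2\gamma)=(a-\sqrt k)/\eta$. Substituting into \eqref{eq:path} finishes the proof.
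\end{proof}

\section{FIRST ORDER BOUNDS}

A constant learning rate gives the leading terms that Section~\ref{sec:lower} shows to be optimal.

\begin{corollary}\label{cor:tuned}
Let $L>0$ and $\eta_t=1/\sqrt L$, and suppose that $L^*\le L$. With $\Lambda=0$,
\[
R_n\le2\sqrt{kL}+k\,.
\]
With $\Lambda=\log(1/\delta)$ and an oblivious adversary, with probability at least $1-\delta$,
\[
\hat R_n\le\sqrt{2kL\log(1/\delta)}+2\sqrt{kL}+k\big(2+\log(1/\delta)\big)\,.
\]
\end{corollary}

\begin{corollary}\label{cor:free}
Let $\eta_t=1/\sqrt{2(1+M_{t-1})}$ and $B=a\sqrt{8(1+L^*)}+8a^2$. Then $R_n\le B$. With $\Lambda=\log(1/\delta)$ and an oblivious adversary, $\hat R_n\le B$ with probability at least $1-\delta$.
\end{corollary}

\begin{remark}
Neither corollary depends on the horizon, and the second needs no knowledge of $L^*$. The tail bounds contrast with INF, which on some loss sequences has linear regret with constant probability \citep{PL19}.
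\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:tuned}]
Apply Theorem~\ref{thm:barrier} with $\eta=1/\sqrt L$ and $i$ a best arm. In expectation, or with probability at least $1-\delta$,
\[
M_n\le(1+a\eta)(L^*+a/\eta)\le L^*+2a\sqrt L+a^2\,.
\]
Finally, $a^2=k$ when $\Lambda=0$, and $a^2\le k(2+\Lambda)$ in general.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
Let $\bar M$ be the largest $x\ge0$ satisfying
\begin{equation}\label{eq:self}
x\le L^*+a\sqrt{8(1+x)}\,.
\end{equation}
Solving the quadratic gives $\sqrt{1+\bar M}\le\sqrt8a+\sqrt{1+L^*}$, so $\bar M\le L^*+B$. Since $1-d_s\le a\eta_s$ and $M_s\le1+M_{s-1}$, Lemma~\ref{lem:sum} gives $\sum_{s\le t}(1-d_s)\ell_{sA_s}\le a\sqrt{2M_t}$. By Theorem~\ref{thm:barrier} and Jensen's inequality, $x=\E[M_n]$ satisfies \eqref{eq:self}. This proves the first claim.

For the second, take the event of Theorem~\ref{thm:barrier} for a best arm and the constant $\eta=1/\sqrt{2(1+\bar M)}$. Suppose that on this event there is a first $t\le n$ with $M_t>\bar M$. Then $\eta_t\ge\eta$, so $M_t\le L^*+a/\eta+a\sqrt{2M_t}$. Hence $x=M_t$ satisfies \eqref{eq:self}, a contradiction.
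\end{proof}

\section{CENTRED LOSSES}

We now replace $L$ by $L(1-L/n)$ in the bounds on $R_n$. The learner rounds its observation to a Bernoulli variable $X_t$ with mean $\ell_{tA_t}$. The played arm then moves away from the barrier if $X_t=1$ and towards it if $X_t=0$.

A \emph{move} is specified by $m\in(0,\infty)^k$, a step $d\in(0,H(m))$ and a centre $\nu\in[0,1]$. Write $\bar\nu=1-\nu$. Let $u_i\in[m_i-d,m_i]$ and $v_i=u_i+d$ be the solution of
\begin{equation}\label{eq:uv}
\frac\nu{u_i}+\frac{\bar\nu}{v_i}=\frac1{m_i}\,,\qquad\text{namely}\qquad 2u_i=m_i-d+\sqrt{(m_i-d)^2+4\nu dm_i}\,.
\end{equation}
Define
\[
\kappa=\Psi(u)-\Psi(v)\,,\qquad p_i=\frac1\kappa\left(\frac1{u_i}-\bar\nu\kappa\right)_+\left(\frac1{v_i}+\nu\kappa\right),\qquad W=\sum_ip_i\,.
\]
The move is \emph{balanced} if $W=1$, or $\nu=0$ and $W\ge1$, or $\nu=1$ and $W\le1$. In each case $W>0$. To execute it against a loss vector $\ell$, sample $A$ from $p/W$ and a Bernoulli variable $X$ with mean $\ell_A$. The output is the positive vector $Y$ given by
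\[
\frac1{Y_i}=\frac1{v_i-dX}-\one{A=i}\,\kappa\,(X-\nu)\,.
\]

The centred algorithm takes centres $\mu_t\in[0,1]$ and nonincreasing learning rates $\eta_t\in(0,1/2]$, both functions of $(A_s,X_s)_{s<t}$. It starts at $y_1=k(1/\eta_1+6)\ones$. In round $t$ it sets $d=1+\eta_t(2\mu_t-1)$ and lets $m(\nu)$ be the positive multiple of
\[
y_t+\frac{\nu\bar\nu}{1/\eta_t+2}\ones
\]
for which $H(m(\nu))=H(y_t)$. It executes $(m(\nu),d,\nu)$ for a deterministically chosen $\nu$ that makes this move balanced. Calling the results $A_t$, $X_t$ and $Y_t$, it sets $y_{t+1}=Y_t+k(1/\eta_{t+1}-1/\eta_t)\ones$.

\begin{theorem}\label{thm:centred}
The centred algorithm is well defined and
\[
R_n\le6k+\E\left[\frac k{\eta_n}+\sum_{t=1}^n\eta_t(X_t-\mu_t)^2\right].
\]
\end{theorem}

\begin{corollary}\label{cor:ctuned}
Suppose that $L^*\le L\le n/2$ and let $V=L(1-L/n)$. With $\mu_t=L/n$ and $1/\eta_t=1+\sqrt{7+V/k}$,
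\[
R_n\le2\sqrt{kL(1-L/n)}+14k\,.
\]
\end{corollary}

\begin{corollary}\label{cor:cfree}
Let $\mu_1=0$ and let $\mu_t$ be the average of $X_1,\dots,X_{t-1}$ for $t\ge2$. Let $S_t=\sum_{s\le t}(X_s-\mu_s)^2$ and $\eta_t=\sqrt{k/(2S_{t-1}+4k)}$. Then for every $n$,
\[
R_n\le\sqrt{8kL^*(1-L^*/n)}+24k\,.
\]
\end{corollary}

The theorem rests on two lemmas about a single round.

\begin{lemma}\label{lem:move}
A balanced move has $H(Y)=H(m)$. Moreover, with $s_i=\nu v_i+\bar\nu u_i$, for every $\ell\in[0,1]^k$ and every $i$,
\[
\E[Y_i+dX]\le\ell_i+m_i+(d-1)\nu+\nu\bar\nu\left(\kappa v_i+\frac{d(d-1)}{s_i}\right).
\]
\end{lemma}

\begin{proof}
Summing \eqref{eq:uv} gives $\Psi(m)=\Psi(u)-\bar\nu\kappa=\Psi(v)+\nu\kappa$, which is the first claim.

Fix $i$ and drop it from $u_i,v_i,m_i,s_i$. For $x\in\{0,1\}$, let $J_x$ be $p_i$ times the value of $Y_i+dX-v$ when $(A,X)=(i,x)$, with $J_x=0$ if $p_i=0$. Since $Y_i+dX=v$ when $A\ne i$,
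\[
\E[Y_i+dX]=v+\frac{\ell_iJ_1+(1-\ell_i)J_0}{W}\le v+\ell_iJ_1+(1-\ell_i)J_0\,.
\]
The inequality holds because the move is balanced: $J_0=0\le J_1$ when $\nu=0$, and $J_0\le0=J_1$ when $\nu=1$. From the definitions,
\begin{align*}
J_1&\le\bar\nu u\left(\frac1v+\nu\kappa\right)=\bar\nu-\frac{\bar\nu d}v+\nu\bar\nu\kappa u\,,\\
J_0&=-\nu v\left(\frac1u-\bar\nu\kappa\right)_+\le-\nu-\frac{\nu d}u+\nu\bar\nu\kappa v\,.
\end{align*}
Using $1/v\ge\nu/s$, $1/u\ge\bar\nu/s$ and $u\le v$, we obtain $J_x\le x-\nu+\nu\bar\nu(\kappa v-d/s)$ for both values of $x$. Finally, \eqref{eq:uv} says that $uv=ms$, while $(v-\nu d)s=(u+\bar\nu d)(u+\nu d)=uv+\nu\bar\nu d^2$. Therefore $v=m+\nu d+\nu\bar\nu d^2/s$. Substituting these relations into the first display proves the lemma.
\end{proof}

\begin{lemma}\label{lem:round}
If $H(y_t)\ge1/\eta_t+6$, then a balanced move exists in round $t$. It satisfies $H(Y_t)=H(y_t)$ and, for every $i$,
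\[
\E_t\big[Y_{ti}+X_t-\eta_t(X_t-\mu_t)^2\big]\le y_{ti}+\ell_{ti}\,.
\]
\end{lemma}

\begin{proof}
Drop the index $t$ and let $h=H(y)$. Since $1/2\le d\le3/2<h$, the move is defined for every $\nu$, and $W$ is continuous in $\nu$. If neither endpoint is balanced, then $W<1$ at $\nu=0$ and $W>1$ at $\nu=1$, so $W=1$ somewhere between.

Fix a balanced $\nu$. Put $b=1/\eta+2$, $c=\nu\bar\nu/b$ and $\lambda=H(y+c\ones)/h$, so that $\lambda m=y+c\ones$. As $y_i\ge h$, we have $1\le\lambda\le1+c/h$ and hence $b\lambda\le b+1/3$. On the other hand,
\[
\frac hd\ge\frac{1/\eta+6}{1+\eta}=\frac1\eta+\frac5{1+\eta}\ge b+\frac43\ge b\lambda+1\,.
\]
Since $m_i\ge h$, it follows that $s_i\ge m_i-d\ge m_i(1-d/h)\ge db\lambda m_i/h$. Consequently
\begin{equation}\label{eq:kappa}
\frac d{s_i}\le\frac1b\qquad\text{and}\qquad\kappa=\sum_j\frac d{m_js_j}\le\frac h{b\lambda}\sum_j\frac1{m_j^2}\le\frac1{bh}\,.
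\end{equation}
By the middle bound on $\kappa$,
\[
\lambda-1=\lambda h\big(\Psi(y)-\Psi(y+c\ones)\big)\ge\lambda h\sum_j\frac c{(y_j+c)^2}=\frac{hc}\lambda\sum_j\frac1{m_j^2}\ge\nu\bar\nu\kappa\,.
\]
Thus $(1+\nu\bar\nu\kappa)m_i\le y_i+\nu\bar\nu/b$. Also $v_i\le m_i+d$. Because $d/h\le\eta$ and $d-1\le\eta$, \eqref{eq:kappa} shows that $\kappa d$ and $d(d-1)/s_i$ are both at most $\eta/b$. Lemma~\ref{lem:move} now gives $H(Y)=h$ and
\[
\E_t[Y_i+dX]-y_i-\ell_i\le(d-1)\nu+\nu\bar\nu\,\frac{1+2\eta}b=\eta(2\mu\nu-\nu^2)\le\eta\mu^2\,.
\]
For binary $X$ we have $dX-\eta\mu^2=X-\eta(X-\mu)^2$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:centred}]
By Lemma~\ref{lem:round}, \eqref{eq:shift} and induction, $H(y_t)\ge1/\eta_t+6$ for all $t$. Each $y_t$ takes finitely many values, so all expectations exist. As $Y_{ni}>0$,
\[
\sum_{t=1}^n(y_{ti}-Y_{ti})=y_{1i}+\frac k{\eta_n}-\frac k{\eta_1}-Y_{ni}\le6k+\frac k{\eta_n}\,.
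\]
Sum Lemma~\ref{lem:round} over $t$ for a best arm and use $\E[X_t]=\E[\ell_{tA_t}]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ctuned}]
We may assume that $R_n\ge0$. With $\mu=L/n$,
\[
\E\sum_{t=1}^n(X_t-\mu)^2=(1-2\mu)(L^*+R_n)+n\mu^2\le V+R_n\,.
\]
So $(1-\eta)R_n\le\eta V+k/\eta+6k$, where $\eta=r/(1+r)$ and $r=\sqrt{k/(V+7k)}$. Multiplying by $1+r$,
\[
R_n\le r(V+7k)+\frac kr+8k=2\sqrt{k(V+7k)}+8k\le2\sqrt{kV}+14k\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cfree}]
Lemma~\ref{lem:sum} gives $\sum_t\eta_t(X_t-\mu_t)^2\le\sqrt{2kS_n}$, and $k/\eta_n\le\sqrt{2kS_n}+2k$. Hence $R_n\le\sqrt{8k}\,\E\sqrt{S_n}+8k$.

Let $N_t=\sum_{s\le t}X_s$ and $Q_t=\sum_{s\le t}(X_s-N_t/t)^2=N_t(1-N_t/t)$. For $t\ge2$, the recursion for the sample variance gives
\[
(X_t-\mu_t)^2=(Q_t-Q_{t-1})\left(1+\frac1{t-1}\right),
\]
and $\sqrt{Q_t}\le\sqrt{t/4}\le t-1$. By Lemma~\ref{lem:sum}, $S_n\le1+Q_n+2\sqrt{Q_n}=(1+\sqrt{Q_n})^2$.

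Assume that $R_n\ge10k$, as otherwise there is nothing to prove, and put $V^*=L^*(1-L^*/n)$. The function $x(1-x/n)$ is concave with slope at most one on $[0,n]$, so $\E[Q_n]\le V^*+R_n$. Since $\sqrt{8k}\le2k$, we get $R_n\le\sqrt{8k(V^*+R_n)}+10k$. This rearranges to $(R_n-14k)^2\le8kV^*+96k^2$, and the claim follows.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}

From here on $0<L\le n/2$, $\theta=L/n$, $\sigma^2=\theta(1-\theta)$ and $V=n\sigma^2=L(1-L/n)$. The algorithm may know all parameters. The first theorem matches Corollary~\ref{cor:ctuned} when $k\to\infty$ and $L/k\to\infty$.

\begin{theorem}\label{thm:adaptive}
For every algorithm there is an adaptive adversary with $L^*\le L$ and
\[
R_n\ge2\sqrt{kV}-8k^{1/6}\sqrt V-2k\log(1+V/k)-4k\,.
\]
\end{theorem}

The second concerns oblivious adversaries. Part (a) matches Corollary~\ref{cor:tuned} when $L/n\to0$, and part (b) is within a factor of two of Corollary~\ref{cor:ctuned}. The proof, in Appendix~\ref{app:obl}, sharpens the change-of-measure arguments of \citet{ACFS02} and \citet{GL16}.

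\begin{theorem}\label{thm:obl}
Let $k\to\infty$. In each case below, for every algorithm there is an oblivious adversary with $L^*\le L$ and the stated property.
\begin{enumerate}
\item[(a)] If $\delta\to0$ and $L/(k\log(1/\delta))\to\infty$, then $\PP\big(\hat R_n\ge(1-o(1))\sqrt{2kV\log(1/\delta)}\big)>\delta$.
\item[(b)] If $L/k\to\infty$, then $R_n\ge(1-o(1))\sqrt{kV}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
The adversary hides a good arm, and makes every arm cost about as much as the information it reveals. Let
\[
\beta_t=2\sigma\sqrt{n+1-t}\,,\qquad\epsilon_t=\beta_t-\beta_{t+1}=\frac{4\sigma^2}{\beta_t+\beta_{t+1}}\,,
\]
so that $\beta_{t+1}\le2\sigma^2/\epsilon_t$ and $\epsilon_t/\sigma^2\le4/\beta_t$. Draw an arm $I$ uniformly. Recursively, let $q_t$ be the posterior law of $I$ given $(A_s,\ell_{sA_s})_{s<t}$ and put
\[
\Delta_{ti}=\frac{\epsilon_t\,\one{q_{ti}\le k^{-1/3}}}{\sqrt{q_{ti}}+\epsilon_t/\sigma^2}\,.
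\]
Given $I$ and the past, the $\ell_{ti}$ are independent Bernoulli variables, with mean $\theta-\Delta_{ti}$ if $i=I$ and $\theta+\Delta_{ti}$ otherwise. By induction $q_{ti}>0$, so $\Delta_{ti}<\sigma^2$ and the means lie in $(0,1)$. Bayes' rule makes $q_t$ a function of the observed history. Each value $i$ of $I$ therefore defines an adaptive adversary, under which $L^*\le\E[L_{ni}]\le L$. It suffices to bound $\E[M_n-L_{nI}]$ from below.

\paragraph{Information in one round}
Let $Z_t=\sum_i\sqrt{q_{ti}}\le\sqrt k$. Condition on the observed history and on $A_t=j$, under which $I$ still has law $q_t$, and write $\E'$ for this expectation. Put $q=q_{tj}$ and $\Delta=\Delta_{tj}$. The observed loss has mean $\bar x=\theta+(1-2q)\Delta$. Its mean $x_i$ given $I=i$ satisfies $|x_j-\bar x|\le2\Delta$, and $|x_i-\bar x|=2q\Delta$ for $i\ne j$. By Bayes' rule and Lemma~\ref{lem:div},
\[
D_t:=Z_t-\E'[Z_{t+1}]=\sum_i\sqrt{q_{ti}}\hel(x_i,\bar x)\le\frac{\Delta^2(\sqrt q+q^2\sqrt k)}{2(\sigma^2-\Delta)}\,.
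\]
If $\Delta>0$, then $\sigma^2\Delta/(\sigma^2-\Delta)=\epsilon_t/\sqrt q$, $\Delta\sqrt q\le\epsilon_t$ and $q\le k^{-1/3}$. Hence
\begin{equation}\label{eq:info}
\beta_{t+1}D_t\le\Delta+\Delta q^{3/2}\sqrt k\le\Delta+\epsilon_tk^{1/6}\,.
\end{equation}
The same is trivially true if $\Delta=0$.

\paragraph{Regret in one round}
We have $\E'[\ell_{tj}-\ell_{tI}]=(1-2q)\Delta+\sum_iq_{ti}\Delta_{ti}$, and $2q\Delta\le2\epsilon_t$. Arms with $q_{ti}>k^{-1/3}$ contribute at most $k^{1/6}$ to $Z_t$. Every other arm has
\[
q_{ti}\Delta_{ti}\ge\epsilon_t\big(\sqrt{q_{ti}}-\min\{\sqrt{q_{ti}},\epsilon_t/\sigma^2\}\big)\,.
\]
With $f(x)=\min\{\sqrt k,4k/x\}$, this gives $\sum_iq_{ti}\Delta_{ti}\ge\epsilon_t(Z_t-k^{1/6}-f(\beta_t))$. Together with \eqref{eq:info},
\begin{align*}
\E'[\ell_{tj}-\ell_{tI}]&\ge\beta_{t+1}D_t+\epsilon_tZ_t-\epsilon_t\big(4k^{1/6}+f(\beta_t)\big)\\
&=\beta_tZ_t-\beta_{t+1}\E'[Z_{t+1}]-\epsilon_t\big(4k^{1/6}+f(\beta_t)\big)\,.
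\end{align*}

\paragraph{Summing over rounds}
In expectation the first two terms telescope to $\beta_1Z_1=2\sqrt{kV}$. Moreover $\sum_t\epsilon_t=2\sqrt V$ and, as $f$ is nonincreasing,
\[
\sum_{t=1}^n\epsilon_tf(\beta_t)\le\int_0^{2\sqrt V}f(x)\,dx\le4k+2k\log(1+V/k)\,.\qedhere
\]
\end{proof}

\section{OPEN QUESTIONS}

The adversary in Theorem~\ref{thm:adaptive} tracks the learner's posterior, which an oblivious adversary cannot do. The constant for $R_n$ in the oblivious model may well be smaller than $2$. We also do not know how much of the factor $\sqrt2$ in Corollaries~\ref{cor:free} and~\ref{cor:cfree} is a necessary price for not knowing $L^*$. Our lower bounds need $L\gg k$, so the constant for $L$ proportional to $k$ is open as well. Lastly, can the barrier method be given logarithmic regret on stochastic losses without changing its leading constants?

\appendix

\section{TECHNICAL INEQUALITIES}

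\begin{lemma}\label{lem:sum}
If $0=x_0\le x_1\le\dots\le x_n$, then $\sum_{t=1}^n(x_t-x_{t-1})/\sqrt{x_t}\le2\sqrt{x_n}$, where $0/0=0$.
\end{lemma}

\begin{proof}
The $t$th term is at most $2(\sqrt{x_t}-\sqrt{x_{t-1}})$.
\end{proof}

\begin{lemma}\label{lem:div}
Let $0\le\Delta<\sigma^2$ and $x,z\in[\theta-\Delta,\theta+\Delta]$. Then
\[
\hel(x,z)\le\frac{(x-z)^2}{8(\sigma^2-\Delta)}\,,\qquad\kl(x,z)\le\frac{(x-z)^2}{2(\sigma^2-\Delta)}\,,\qquad|\logit(x)-\logit(z)|\le\frac{|x-z|}{\sigma^2-\Delta}\,.
\]
\end{lemma}

\begin{proof}
On this interval $g(w)=w(1-w)\ge\sigma^2-\Delta$. We have $\hel(x,z)=1-\cos\phi\le\phi^2/2$ for $\phi=\int_z^xdw/(2\sqrt{g(w)})$. Also $\kl(x,z)=\int_z^x(x-w)\,dw/g(w)$, and the derivative of $\logit$ is $1/g$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:obl}}\label{app:obl}

Fix $\varepsilon\in(0,1/2)$, which is sent to zero at the end. All estimates are uniform over algorithms. Under $\PP$ an arm $I$ is drawn uniformly, and the losses are independent Bernoulli variables with means $\theta-\Delta_t\one{i=I}$, for deterministic $\Delta_t$ chosen below. Let $\QQ$ be the same, except that $\ell_{tI}$ has mean $\theta$ in rounds with $A_t=I$. Under $\QQ$ the observed losses are independent with mean $\theta$ and the actions are independent of $I$, so $\QQ(A_t=I)=1/k$.

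\paragraph{Part (a)}
Let $\Lambda=\log(1/\delta)$, $r=(1-\varepsilon)\sqrt{2kV\Lambda}$ and $\Delta_t=\Delta=r/n$. Then $\Delta/\sigma^2=r/V\to0$. Let $T=\sum_t\one{A_t=I}$ and $\xi=\log(d\QQ/d\PP)$. By Markov's inequality, $T\le(1+\varepsilon)n/k$ with $\QQ$-probability at least $\varepsilon/(1+\varepsilon)$. On this event $\Delta T=o(r)$ and, by Lemma~\ref{lem:div},
\[
T\kl(\theta,\theta-\Delta)\le(1+o(1))(1-\varepsilon^2)(1-\varepsilon)\Lambda\,.
\]
Under $\QQ$, each of
\[
M_n-L\,,\qquad L_{nI}-L+\Delta(n-T)\,,\qquad\xi-T\kl(\theta,\theta-\Delta)
\]
is a sum of martingale differences. The first two have variance at most $V=o(r^2)$. The third has variance $(n/k)\sigma^2(\logit(\theta)-\logit(\theta-\Delta))^2$, which is $O(\Lambda)=o(\Lambda^2)$ by Lemma~\ref{lem:div}. By Chebyshev's inequality, the event
\[
G=\{M_n\ge L-\varepsilon r,\ \ L_{nI}\le L-(1-\varepsilon)r,\ \ \xi\le(1-\varepsilon)\Lambda\}
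\]
eventually has $\QQ(G)\ge\varepsilon/2$. So eventually $\PP(G)\ge\delta^{1-\varepsilon}\varepsilon/2>\delta$. Under $\PP$ the losses can be drawn before the game, and hence some fixed pair of an arm $I$ and a loss sequence gives $G$ conditional probability above $\delta$. That sequence has $L^*\le L$, and $\hat R_n\ge(1-2\varepsilon)r$ on $G$.

\paragraph{Part (b)}
Let $N=(1+\varepsilon)n$ and $\Delta_t=\sigma\sqrt{k/(N+1-t)}$, so that $\Delta_t/\sigma^2\le\sqrt{k/(\varepsilon V)}\to0$. By data processing, the chain rule and Lemma~\ref{lem:div},
\[
\kl\big(1/k,\PP(A_t=I)\big)\le\frac1k\sum_{s<t}\kl(\theta,\theta-\Delta_s)\le\frac{1+o(1)}2\log\frac N{N+1-t}\,.
\]
The logarithm is at most $\log(1+1/\varepsilon)$, and $\kl(1/k,x)\ge(1-1/k)\log(1/(1-x))-o(1)$ uniformly in $x$. Therefore, uniformly in $t\le n$,
\begin{equation}\label{eq:miss}
\PP(A_t\ne I)\ge(1-o(1))\sqrt{(N+1-t)/N}\,.
\end{equation}
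Since $\sum_t\Delta_t\ge\sqrt{kV/2}$, Chebyshev's inequality gives $\PP(L_{nI}>L)\le2/k$. Now replace by zero every loss of arm $I$ that would take its total above $L$. The modified sequence always has $\min_iL_{ni}\le L$. It differs from the original with probability at most $2/k$, so \eqref{eq:miss} remains true in the modified game. Only the losses of arm $I$ have been lowered, so the expected regret in that game is at least
\[
\sum_{t=1}^n\Delta_t\,\PP(A_t\ne I)\ge(1-o(1))\,n\sigma\sqrt{k/N}=(1-o(1))\sqrt{\frac{kV}{1+\varepsilon}}\,.
\]
Some fixed sequence attains this average. \qed

\end{document}
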